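# Lipschitz Bandits in Optimal Space: The Exact Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic Lipschitz bandits on $[0,1]^d$ with zooming dimension $z$. Zhu and Huang obtained regret $\widetilde O(T^{\frac{z+1}{z+2}})$ with $O(\log T)$ bits, which fixes the number of memory states only up to a polynomial. We determine that polynomial. Let
$$\alpha^\star=\frac{d+\max\{0,1-z\}}{z+2}.$$
This regret is attainable with $(\alpha^\star+\eta)\log_2T$ bits for every $\eta>0$, and it requires $\alpha^\star\log_2T-O(\log\log T)$ bits. We also find the whole tradeoff below the threshold: with $\alpha\log_2T$ bits, the minimax regret is
$$T^{\,1-\min\left\{\frac1{z+2},\ \frac\alpha d,\ \frac{1+\alpha}{d+3}\right\}+o(1)}.$$

## 1 Introduction

A Lipschitz bandit algorithm searches a continuum of arms while paying for every poor arm it tries. The classical methods keep statistics for polynomially many regions. The Log-Li algorithm of Zhu & Huang (2025) reaches the same regret while keeping only three cubes and three empirical means, or $O(\log T)$ bits.

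Their upper and lower bounds still differ by a polynomial factor in the number of states, and they do not say what regret a smaller memory permits. We therefore ask:

*What is the best regret for each number of memory states?*

Naming an arm to accuracy $\varepsilon$ takes $\varepsilon^{-d}$ states. We show that for $z\ge1$ essentially nothing more is needed. For $z<1$ there is a second cost, which we also determine.

Our algorithm, Clock-Li, forgets the leading digits of its comparison threshold and later recovers them by pulling the current arm. It also schedules its search so that the round number reveals part of the address of the cube being tested. The main difficulty is to keep this schedule on an unknown and irregular set of good cubes, without room to store a good arm to play while waiting.

### 1.1 Problem Definitions and Preliminaries

The arm set is $[0,1]^d$ with the sup norm. The mean reward $\mu:[0,1]^d\to[0,1]$ is 1-Lipschitz, and each pull has independent 1-sub-Gaussian noise. Write $\mu^\star=\max\mu$. The gap of $x$ is $\Delta_x=\mu^\star-\mu(x)$, and the regret is $R(T)=\sum_{t\le T}\Delta_{x_t}$. The symbol $\log$ denotes the base-2 logarithm.

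**Definition 1.** Let $X_r=\{x:\Delta_x\le r\}$, and let $N_r$ be the largest size of an $r/2$-separated subset of $X_{16r}$. For $z\in[0,d]$ and $C_z\ge1$, the class $\mathcal F(z,C_z)$ consists of the instances with $N_r\le C_zr^{-z}$ for all $0<r<1$.

**Definition 2.** An *$S$-state policy* has a state $Z_t\in\{1,\dots,S\}$. It draws $x_t$ from a distribution depending on $(t,Z_t)$, sees the reward $y_t$, and draws $Z_{t+1}$ from a distribution depending on $(t,Z_t,x_t,y_t)$. Its space is $\log S$ bits.

As in the space count of Zhu & Huang, the round number is not charged. Everything else carried between rounds is charged, including hash seeds. Our algorithms are given $T,d,z,C_z$.

### 1.2 Main Results

Put
$$\Phi(\varepsilon)=\varepsilon^{-d}+\varepsilon^{-(d+3)}/T .$$

**Space upper bounds.** Our main theorem says that about $\Phi(\varepsilon)$ states suffice for average regret $\varepsilon$.

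**Theorem 1.** *Fix $d,z,C_z$ and $\eta\in(0,1]$. For all large $T$ and all $\varepsilon\in[T^{-1/(z+2)},1]$, there is a policy with at most $T^\eta\Phi(\varepsilon)$ states and $\mathbb E R(T)=\widetilde O(T\varepsilon)$ on every instance in $\mathcal F(z,C_z)$.*

The power of $\log T$ in $\widetilde O$ depends on $d$ and $\eta$. A plain version of the algorithm retains the exact logarithmic factor of Log-Li.

**Theorem 2.** *For $T\ge4$ and $\delta\in(0,1)$, there is a policy using $\frac{d+1}{z+2}\log T+O(\log\log(T/\delta))$ bits such that, on every instance in $\mathcal F(z,C_z)$, with probability at least $1-\delta$,*
$$R(T)=O_d\Big(T^{\frac{z+1}{z+2}}\big(C_z\log(T/\delta)\big)^{\frac1{z+2}}\Big).$$

**Space lower bounds.** Both terms of $\Phi$ are necessary.

**Theorem 3.** *Let $C_z\ge2\cdot257^d$. Every $S$-state policy has, on some Bernoulli instance in $\mathcal F(z,C_z)$,*
$$\mathbb ER(T)=\Omega_d\Big(T\max\big\{T^{-\frac1{z+2}},\ S^{-\frac1d},\ (ST)^{-\frac1{d+3}}\big\}\Big).$$

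**Corollary 1.** *For such $C_z$, regret $\widetilde O(T^{\frac{z+1}{z+2}})$ is attainable with $(\alpha^\star+\eta)\log T$ bits for every $\eta>0$, and requires $\alpha^\star\log T-O(\log\log T)$ bits. With $\alpha\log T$ bits, $\alpha>0$, the minimax regret is $T^{1-\rho+o(1)}$, where $\rho=\min\{\frac1{z+2},\frac\alpha d,\frac{1+\alpha}{d+3}\}$.*

*Proof.* The lower bounds follow from Theorem 3. For the upper bounds, apply Theorem 1 with $\eta/2$. Use $\Phi(T^{-1/(z+2)})\le2T^{\alpha^\star}$ and, for $\eta<\rho$, $\Phi(T^{-\rho+\eta})\le2T^{\alpha-\eta}$. ∎

For comparison, naming the three cubes of Log-Li at its finest scale takes about $\frac{3d}{z+2}\log T$ bits. The lower bound of Zhu & Huang is stated as $\frac12\log T$, but its proof gives $\frac{z}{2(z+2)}\log T-O(1)$.

### 1.3 Other Related Work

**Lipschitz bandits.** The zooming rate is due to Kleinberg et al. (2008) and Bubeck et al. (2011). We take from Log-Li the idea of restarting a depth-first search with an improving threshold. Liau et al. (2018) use repeated passes similarly for finitely many arms.

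**Bandits under limited space.** Finite-state policies with a clock go back to Cover (1968). The closest recent work is Lyu & Huang (2026), who find the memory–batch tradeoff for the full Lipschitz class once the memory exceeds a large multiple of $\log T$. They also give a one-bit policy. It uses the batch index and the committed action sequence, which are free in their model and unavailable in ours.

**Borrowed tools.** Decoding a residue from a nearby value is modulo quantization with side information; see Mayekar et al. (2020). We use pairwise independent hashing (Carter & Wegman, 1979), in the spirit of the isolation argument of Valiant & Vazirani (1986). The cubic threshold for detecting a coin's bias in small space was found by Braverman et al. (2021). Our Lemma 8 is a bound of that type, localized to a set of arms. Its proof uses a concave envelope in the style of Lovász & Simonovits (1990).

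## 2 Algorithm

Let $\varepsilon=2^{-L}$ and $r_i=2^{-i}$. A *cell of level $i$* is a dyadic cube of side $r_i$, and the *root* is $[0,1]^d$. Playing a cell $v$ means playing its center, whose mean is written $\mu(v)$.

Let $\Lambda$ be the least power of two above $10\ln(2T/\delta)$, and put $\tau_i=\Lambda4^i$. For an integer constant $M$, chosen below, define tolerances
$$a_h=2M+3-h\qquad(0\le h\le M).$$
Let $H$ be the least power of two exceeding $2a_0+4$. The *clock* is the number of elapsed rounds.

**Testing a cell.** The algorithm has a threshold $\theta\in\varepsilon\mathbb Z$, stored modulo $H$.

To *measure $v$ at level $i$*, play $v$ until the clock is a multiple of $\tau_i$, and then play it $\tau_i$ more times. Round these last rewards to adjacent integers, randomly and without bias, and add them modulo $\tau_iHr_{i-1}$. This yields their average $\hat\mu$ modulo $Hr_{i-1}$.

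Write $\langle y\rangle_i$ for the representative of $y$ modulo $Hr_i$ in $[-Hr_i/2,Hr_i/2)$.

```
Algorithm 1: Test(v, a), for a cell v of level k
i ← 0
while i < k:
    measure v at level i+1
    if |⟨μ̂ − θ⟩_i| > (a + 1/2)·r_{i+1}: break
    i ← i+1;  keep only θ mod H·r_i
the test passes, at this moment, if i = k
while i > 0:
    measure v at level i
    θ ← μ̂ − ⟨μ̂ − θ⟩_i  mod H·r_{i−1};  i ← i−1
```

The next routine descends to level $s$ and then samples cells of level $\sigma\ge s$.

```
Algorithm 2: DFS(v, s, σ, p, a)
examine in turn the 2^d cells v' one level below v:
    if v' has level < s:
        if Test(v', M+2) passes: DFS(v', s, σ, p, a)
    else, for each level-σ cell v'' ⊆ v':
        toss a coin of bias p
        on heads, run Test(v'', a); a pass is a HIT
```

**The main loop.** Start with $\theta=1$. In phase $s=1,\dots,L$, run $\mathrm{Search}(s)$ repeatedly, lowering $\theta$ by $r_s$ after each search without a hit. At the first hit:

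- If $s<L$, finish the current test, set $\theta\leftarrow\min\{1,\theta+r_s\}$, and begin the next phase.
- If $s=L$, play the hit cell forever.

The *plain version* takes $M=0$ and $\mathrm{Search}(s)=\mathrm{DFS}(\text{root},s,s,1,a_0)$. The *scheduled version* takes $\mathrm{Search}(s)=\mathrm{Scan}(\text{root},s,\omega,s,1)$, which we now define.

**Scheduling parameters.** Fix an integer $K\ge4d$, let $M=K^2$, and suppose $L=cM$ for an integer $c$. Put
$$b=cK,\qquad\lambda=2^b=\varepsilon^{-1/K},\qquad G=2^{dc}=\lambda^{d/K}\le\lambda^{1/4},\qquad B=\lambda^{d+5}.$$
In this version $\delta=1/T$ and $T^{-1/2}\le\varepsilon\le T^{-\Omega(1)}$. Hence every $\widetilde O(1)$ factor is below $\lambda^{1/4}$ for large $T$. Define repetition counts
$$A_0=1,\qquad A_k=\big\lceil4(256\,dML^3A_{k-1})^M\ln(T\varepsilon^{-d})\big\rceil\quad(1\le k\le K).$$
All of them are $\widetilde O(1)$.

A *node of depth $h$* is a cell of level $ch$. Its *children* are the $G$ nodes of depth $h+1$ inside it.

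A call $\mathrm{Scan}(u,s,\omega,\sigma,p)$ takes a node $u$ of depth $j$ and a *budget* $\omega$, which is a power of two. It requires
$$cj<s,\qquad\omega\ge\lambda^{d+4},\qquad s\le\sigma\le s+b,\qquad p\,2^{(d+2)(\sigma-s)}\le1.\tag{1}$$
Within the call, put $k=\lceil s/b\rceil$. Let $V_h=2^{d(s-ch)}$ be the number of level-$s$ cells in a node of depth $h$. The call first replaces $\omega$ by $\min\{\omega,\max\{B,V_j\}\}$.

A *profile* is a sequence of integer pairs $(\omega_h,\kappa_h)_{h=j}^e$ such that:

- $\omega_j=\omega$, and $e$ is the first index with $\omega_e\le B$;
- $n_h=\omega_h/\omega_{h+1}$ is a power of two in $[1,G]$;
- if $e>j$, then $\omega_h\le V_h$ for all $h$;
- $s>\kappa_j\ge\dots\ge\kappa_e\ge\max\{0,s-b\}$.

Profiles exist, for example with every $n_h=G$. There are at most $(2dL^2)^M$ of them. A profile guesses the amount of work $\omega_h$ in a node, and the level $\kappa_h$ of a cell on which to wait there.

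Let $\Gamma$ be the least power of two above $24\cdot2^dL$, and define window lengths
$$\ell_h=\Gamma\,8^{e-h}\,\omega_h\,\Lambda\,2^{s+\kappa_h}.$$

Identify the children of each node with the field $\mathbb F_G$ and with $\{0,\dots,G-1\}$. A uniformly random invertible affine map $\pi$ of $\mathbb F_G$ assigns a child $v'$ of a depth-$h$ node to slot $\lfloor\pi(v')n_h/G\rfloor$. Each slot receives $G/n_h$ children. Two distinct children share a slot with probability at most $1/n_h$.

Abbreviate
$$\mathrm{Probe}(v,i,\omega',p')=\mathrm{Scan}(v,\min\{i,s-b\},\omega',i,p').$$

```
Algorithm 3: Scan(u, s, ω, σ, p)
repeat A_k times (each repetition is a sweep):
    draw a uniform profile and a fresh π;  Visit(u)

Visit(v), for v of depth h:
    if h = e: run DFS(v, s, σ, p, a_j) with cutoffs; return
    take the next interval of length ℓ_h starting at a multiple of ℓ_h
    cut it into n_h equal slots
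    for each slot, in order:
        Wait(v, start of the slot); if this fails, return
        for each child v' assigned to the slot:
            if n_h = G or Filter(v') accepts:
                Visit(v'); go to the next slot
```

The remaining instructions are as follows.

- **Cutoffs.** The DFS examines at most $2^dL\omega_e$ cells. Its deadline is the first multiple of $\ell_e$ at least $\ell_e$ rounds after it starts. It stops if the deadline has passed when it is about to examine a cell or toss a coin. A coin that lands heads is always followed by its test.
- **Filter$(v')$.** Run $\mathrm{Probe}(v',i,\omega_{h+1},p_h)$ for each $c(h+1)<i<s$, where $p_h=1/(4MLA_{k-1}\omega_{h+1})$. Accept if any probe has a hit.
- **Wait$(v,t^*)$.** Run $\mathrm{Probe}(v,\kappa_h,\omega_h,2^{-(d+2)(\kappa_h-s+b)})$, and fail if it has no hit. At its first hit, *pause* the probe and play the hit cell. The pause lasts the least nonnegative multiple of the probe's current top window length that brings the clock to at least $t^*$. Then let the probe finish, with its windows and deadline shifted by the length of the pause.

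A probe's hits are used only by its caller. They do not count as hits of the calling scan.

All probes satisfy (1). Indeed, when $e>j$ we have $V_h\ge\omega_h>B/G\ge\lambda^{d+4}$. This gives $ch<s-b$ and $p_h\le\lambda^{-d-4}$. Levels drop by at least $b$ in each recursive call, so at most $K$ scans are active at once.

Every round before the final commitment is spent in a test or a pause.

## 3 Space and Regret Analysis

### 3.1 Space Analysis

States may be relabeled at each round, so it suffices to count the configurations possible at a fixed time. This subsection holds on every sample path.

**Lemma 1.** *A test of level $k$ lasts at most $6\tau_k$ rounds, excluding any pause. Given the cell, the test and threshold together use $O(L^2\Lambda/\varepsilon)$ states. At the moment of passing, the clock is a multiple of $\tau_k$, no counter is held, and the threshold has $Hr_k/\varepsilon$ possible values.*

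*Proof.* There are at most two measurements at each level $i\le k$, and each lasts at most $2\tau_i$ rounds. During one, the threshold and counter have at most
$$\frac{Hr_{i-1}}{\varepsilon}\cdot\tau_iHr_{i-1}=\frac{4H^2\Lambda}{\varepsilon}$$
joint values. The clock and a flag determine when counting starts and ends. The last assertion is immediate from Algorithm 1. ∎

The position of a DFS is determined by its current cell. The plain version therefore uses $O(L^3\Lambda\varepsilon^{-d-1})$ states.

**Lemma 2.** *Excluding a pause imposed by the scan's caller, a visit at depth $h$ lasts at most $3\ell_h$ rounds, and the scan lasts $\widetilde O(\omega4^s)$ rounds. The filters and the child visit belonging to a slot take place inside that slot.*

*Proof.* Use induction on $s$ and, within it, downward induction on $h$. At depth $e$ the duration is at most $2\ell_e+6\tau_{s+b}\le3\ell_e$, because $\ell_e\ge\Gamma\lambda^{d+3}\tau_s$.

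Let $h<e$. A slot has length
$$\ell_h/n_h\ \ge\ \max\{8\ell_{h+1},\ \lambda\,\omega_{h+1}4^{s-b}\}.$$
A wait begun by time $t^*$ ends by $t^*+\widetilde O(\omega_h4^{s-b})$. The filters in one slot take $\widetilde O(G\omega_{h+1}4^{s-b})$ rounds. Since $\omega_h\le G\omega_{h+1}$ and $G\le\lambda^{1/4}$, these together use less than half the slot.

The child visit takes at most $3\ell_{h+1}$ rounds, also less than half the slot. So the next wait begins on time. The whole interval ends within $2\ell_h$ rounds of the start of the visit. Finally, a scan lasts at most $A_k$ times the largest value of $3\ell_j$, which is $\widetilde O(\omega4^s)$. ∎

**Lemma 3.** *The scheduled version uses at most $\lambda^{6d+11}(\varepsilon^{-d}+\varepsilon^{-d-1}/\omega)$ states.*

*Proof.* All cells on the stack contain the cell being played, so that cell determines them. Call the remaining information, apart from the active test and the resumption time of a pause, the *control data*. For each active scan it consists of:

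- its numerical parameters, profile, repetition number, current depth, filter level and flags, with $\widetilde O(1)$ values;
- the map $\pi$, with at most $G^2$ values;
- at most one wait target. This is a multiple of $\ell_h/n_h$ within $2\ell_h$ of the clock, so it has $O(G)$ values.

By Lemma 2, the clock determines the other windows and slots in use. For a paused scan it does so upon resumption. Only the innermost scan is running a DFS, and its cutoffs take $\widetilde O(B)$ values. The control data thus has $\widetilde O(G^{3K}B)=\widetilde O(\lambda^{3d}B)$ values.

*Outside pauses.* We claim that, given $u$, the clock and the control data, the cell examined by the innermost DFS during $\mathrm{Scan}(u,s,\omega,\cdot,\cdot)$ has at most
$$2B\max\{1,V_j/\omega\}\tag{2}$$
possibilities. If $e=j$, then $\omega\le B$ or $V_j\le B$, and the trivial bound $2V_j$ suffices.

Otherwise, the initial replacement of $\omega$ leaves (2) unchanged and ensures $\omega\le V_j$. Suppose the scan is probing, or running its DFS in, a node of depth $h$. The clock determines the slot at each earlier depth. That node therefore has
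$$\prod_{i=j}^{h-1}\frac G{n_i}=G^{h-j}\frac{\omega_h}{\omega}$$
possibilities.

Inside it there are at most $2BV_h/\omega_h$ possibilities. For a DFS this holds because $\omega_e\le B$. For a probe, whose budget is $\omega_h\le V_h$, it holds by induction. Multiplying gives (2).

The tested cell has at most $\lambda^d$ possibilities given the examined cell. By Lemma 1, the number of configurations is
$$\widetilde O(\lambda^{4d}B^2)\cdot\varepsilon^{-1}\max\{1,\varepsilon^{-d}/\omega\}.$$

*During a pause.* Let the notation refer to the paused scan. We store the hit cell in full. That cell and the threshold have $2^{d\sigma}\cdot H2^{L-\sigma}\le H\varepsilon^{-d}$ joint values.

To resume, it suffices to store the time of the hit modulo $\ell_j$, since the caller stores $t^*$. This time is a multiple of $\tau_s$ and lies in the cell's slot at every depth. These slot conditions fix disjoint binary digits of the clock. So the residue has at most
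$$\frac{\ell_j}{\tau_s}\prod_{h=j}^{e-1}\frac1{n_h}=\frac{\ell_j\,\omega_e}{\tau_s\,\omega_j}=\widetilde O(B)$$
values. This gives $\widetilde O(\lambda^{3d}B^2\varepsilon^{-d})$ configurations.

The final commitment uses $\varepsilon^{-d}$ states. The lemma follows from $\lambda^{4d}B^2=\lambda^{6d+10}$. ∎

### 3.2 Regret Analysis

Call a level-$i$ measurement *accurate* if $|\hat\mu-\mu(v)|\le r_i/2$. A rounded reward is sub-Gaussian with variance proxy $5/4$. Given the past, a measurement is therefore inaccurate with probability at most $2e^{-\Lambda/10}\le\delta/T$.

In the *ideal run*, replace each inaccurate $\hat\mu$ by a multiple of $1/\tau_i$ nearest to $\mu(v)$, and let the algorithm continue beyond round $T$. The real and ideal runs agree for $T$ rounds with probability at least $1-\delta$. Lemmas 4–7 concern the ideal run.

Call $\theta$ *valid* in phase $s$ if $\theta\in[0,1]$ and $\theta>\mu^\star-r_s$. All tests in phase $s$ have level at most $s$.

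**Lemma 4.** *Suppose $\theta$ is valid. For a level-$k$ cell $v$, $\mathrm{Test}(v,a)$ restores $\theta$ and has regret $O(a\Lambda2^k)$. It passes if $|\mu(v)-\theta|\le ar_k$. If it passes, then $|\mu(v)-\theta|\le(a+1)r_k$ and $v$ has gap at most $(a+2)r_k$.*

*Proof.* We maintain two invariants at stage $i$: the stored residue is $\theta$ modulo $Hr_i$, and $|\mu(v)-\theta|\le(a+1)r_i$. Both hold at stage $0$.

A measurement made at stage $i$, in either loop, satisfies $|\hat\mu-\theta|\le(a+2)r_i<Hr_i/2$. Hence $\langle\hat\mu-\theta\rangle_i=\hat\mu-\theta$. Accuracy now gives the invariants and the passing conditions in the first loop, and the second loop recovers $\theta$ exactly.

By validity, a level-$i$ measurement is made only at gap at most $(a+2)r_{i-1}$. Summing $4\tau_i(a+2)r_{i-1}$ over $i\le k$ bounds the regret. ∎

For a node $u$ of depth $h$, let $\mathrm{Good}_i(u)$ be the set of level-$i$ cells $v\subsetneq u$ with $|\mu(v)-\theta|\le a_hr_i$. Define its *weight*
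$$w_s(u)=\max\Big\{1,\ \max_{i<s}|\mathrm{Good}_i(u)|\Big\}.$$
In the plain version only the root, of depth $0$, is a node. Good sets and weights can only shrink on passing to a child.

We use two facts.

- **(F1)** A level-$i$ proper ancestor $v$ of a good cell satisfies $|\mu(v)-\theta|\le a_0r_i/2+r_i/2=(M+2)r_i$. It therefore passes $\mathrm{Test}(v,M+2)$.
- **(F2)** A cell that passes $\mathrm{Test}(\cdot,M+2)$ is good in every node properly containing it, because $a_h\ge M+3$.

Call a search in phase $s$ *decisive* if $\theta$ is the largest multiple of $r_s$ not exceeding $\mu^\star$.

**Lemma 5.** *In a decisive search, $\mathrm{Good}_s(\mathrm{root})\neq\emptyset$. As long as no decisive search ends without a hit, the following hold:*

- *all thresholds are valid, and each phase has at most $2a_0+6$ searches;*
- *$w_s(\mathrm{root})=O_{d,M}(C_z2^{sz})$;*
- *the final arm has gap at most $(a_0+2)\varepsilon$.*

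*Proof.* In a decisive search, a level-$s$ cell containing a maximizer has mean within $r_s$ of $\theta$.

Suppose a phase starts with $\theta\in[\mu^\star,1]$, as the first does. It ends no later than its decisive search. By Lemma 4 its last threshold lies in $(\mu^\star-r_s,\ \mu^\star+(a_0+1)r_s]$. The next phase thus starts in $[\mu^\star,\ \mu^\star+(a_0+2)r_s]$. This proves every claim except the weight bound.

A good level-$i$ cell has its center in $X_{16r}$, where $r=(a_0+1)r_i$. If $r\ge1$, there are $O_{d,M}(1)$ cells of level $i$. Otherwise take a maximal $r/2$-separated subset of $X_{16r}$. It has at most $C_zr_i^{-z}$ points, its $r/2$-neighborhoods cover $X_{16r}$, and each contains $O_{d,M}(1)$ centers. ∎

The next lemma shows that the schedule misses nothing when the budget covers the weight.

**Lemma 6.** *Suppose $\theta$ is valid, and condition on the history before a call $\mathrm{Scan}(u,s,\omega,\sigma,p)$.*

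*(a) The probability of a hit is at most $pA_k$ times the number of level-$\sigma$ cells $v\subset u$ with $|\mu(v)-\theta|\le(a_j+1)r_\sigma$.*

*(b) If $\omega\ge w_s(u)$, the probability of no hit is at most $1/T+(1-p)^{|\mathrm{Good}_\sigma(u)|}$.*

*Proof.* A sweep tosses at most one coin for each cell, so (a) follows from Lemma 4.

We prove (b) by induction on $s$. Say that a sweep *serves* a level-$s$ cell if it tosses the coins of all its level-$\sigma$ subcells. Fix $y\in\mathrm{Good}_s(u)$. We show that each sweep, given the past, serves $y$ with probability at least
$$\tfrac14(256\,dML^3A_{k-1})^{-M}.\tag{3}$$
Let $y_h$ be the depth-$h$ ancestor of $y$, and put $W_h=w_s(y_h)\le V_h$. The initial replacement of $\omega$ preserves $\omega\ge W_j$.

*The profile.* Starting from $\omega_j$, and until the budget is at most $B$, set
$$\omega_{h+1}=\max\{\omega_h/G,\ 2^{\lceil\log W_{h+1}\rceil}\}.$$
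By induction $\omega_h\ge W_h$, and the first three profile conditions hold. At each step, either $n_h=G$ or $\omega_{h+1}<2W_{h+1}$.

Let $\kappa_h$ be the largest $i$ with $\max\{0,s-b\}<i<s$ and $|\mathrm{Good}_i(y_h)|\ge\lambda^{d+3}$. If there is none, let $\kappa_h=\max\{0,s-b\}$. These levels are nonincreasing in $h$, so we have a profile. It is drawn with probability at least $(2dL^2)^{-M}$. Condition on this event.

*The hash.* For a child $v'$ of $y_h$, let $m(v')$ count the members of $\bigcup_{i<s}\mathrm{Good}_i(y_h)$ properly contained in $v'$. Then $\sum_{v'}m(v')\le L\omega_h$.

Call the other children in the slot of $y_{h+1}$ its *rivals*. The expected sum of $m$ over the rivals is at most $L\omega_h/n_h=L\omega_{h+1}$. By Markov's inequality and a union bound, with probability at least $1/2$,
$$\sum_{v'\text{ rival}}m(v')\le2ML\,\omega_{h+1}\qquad\text{for all }j\le h<e.\tag{4}$$
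Fix such a $\pi$. Probes draw their own profiles and maps, so this conditioning does not affect their guarantees.

*One step down.* Suppose $y_h$ is visited, where $h<e$. All probes on $y_h$ and $y_{h+1}$ satisfy the budget hypothesis of (b).

Each wait at $y_h$ fails with probability at most $1/T+e^{-\lambda}$. Indeed, if $\kappa_h=s-b$, its sampling probability is $1$, and $\mathrm{Good}_{s-b}(y_h)$ contains an ancestor of $y$ by (F1) and (F2). Otherwise its sampling probability is at least $\lambda^{-d-2}$ and there are at least $\lambda^{d+3}$ good cells. There are at most $G$ waits, so the slot of $y_{h+1}$ is reached with probability at least $1/2$.

If $n_h=G$, then $y_{h+1}$ is now visited. Suppose $n_h<G$. By (a), (4) and $a_{h+1}+1=a_h$, a rival preceding $y_{h+1}$ is accepted with probability at most
$$p_hA_{k-1}\cdot2ML\omega_{h+1}=\tfrac12.$$
If none is, apply (b) at a level attaining $W_{h+1}$. The filter accepts $y_{h+1}$ with probability at least
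$$1-(1-p_h)^{W_{h+1}}-\frac1T\ \ge\ \frac{p_hW_{h+1}}2-\frac1T\ \ge\ \frac1{32MLA_{k-1}}.$$
Each step therefore succeeds with conditional probability at least $1/(128MLA_{k-1})$.

*The last step.* Suppose $y_e$ is visited. Without cutoffs, its DFS would serve $y$, by (F1). By (F2), it would examine at most $2^dg_i$ cells of level $i+1$, where $g_i=\max\{1,|\mathrm{Good}_i(y_e)|\}\le\omega_e$. So the limit on examined cells is not exceeded.

An examined cell of level $i+1$ takes expected time at most $6\tau_{i+1}$, excluding recursive calls and pauses. For $i+1=s$ this uses (1). Moreover,
$$g_i\tau_{i+1}\le2\omega_e\Lambda2^{s+\kappa_e}\qquad(i<s).$$
For $i\le\kappa_e$, use $g_i\le\omega_e$. For $i>\kappa_e$, use $g_i\le\lambda^{d+3}\le\omega_e/\lambda$ and $2^s\le\lambda2^{\kappa_e}$.

The expected duration is thus at most $\ell_e/2$, and the deadline is met with probability at least $1/2$. Multiplying the probabilities proves (3).

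By the choice of $A_k$ and a union bound over at most $\varepsilon^{-d}$ cells, all of $\mathrm{Good}_s(u)$ is served with probability at least $1-1/T$. By (F1) and (F2), a coin is then tossed for every member of $\mathrm{Good}_\sigma(u)$. Heads on any such coin gives a hit. The first $|\mathrm{Good}_\sigma(u)|$ such coins are all tails with probability at most $(1-p)^{|\mathrm{Good}_\sigma(u)|}$. ∎

**Lemma 7.** *If $\theta$ is valid, a scan has conditional expected regret $\widetilde O(\omega2^s)$, excluding a pause imposed by its caller. No assumption on the weight is needed.*

*Proof.* A sweep visits at most $\omega/\omega_h$ nodes of depth $h$. Its regret has three sources.

First, its DFS calls examine at most $2^dL\omega$ cells. Each costs $O(\Lambda2^s)$ in expectation, by Lemma 4 and (1).

Second, the pauses ordered by a visit at depth $h$ last at most $3\ell_h$ rounds in total, at gap $O(2^{-\kappa_h})$. Their total cost is
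$$\sum_h\frac{\omega}{\omega_h}\cdot O(\ell_h2^{-\kappa_h})=\widetilde O(\omega2^s).$$
Let $D\omega2^s$, with $D=\widetilde O(1)$, bound these two costs together.

Third, its probes have scan level at most $s-b$ and total budget at most $MG(L+1)\omega$. Suppose inductively that a scan of level $s'<s$ and budget $\omega'$ costs at most $2A_KD\omega'2^{s'}$. Then the present scan costs at most
$$A_KD\omega2^s\Big(1+\frac{2A_KMG(L+1)}{\lambda}\Big)\le2A_KD\omega2^s.\qquad∎$$

*Proof of Theorem 2.* Let $\varepsilon_0=(C_z\Lambda/T)^{1/(z+2)}$. If $\varepsilon_0>1/2$, any fixed arm suffices. Otherwise run the plain version with $\varepsilon=2^{-L}\in[\varepsilon_0,2\varepsilon_0)$. The space bound follows from the count after Lemma 1.

In the ideal run, every decisive search has a hit, by (F1). By (F2) and Lemma 5, a search tests $O_d(C_z2^{sz})$ cells at each level $i\le s$. Lemma 4 and two geometric sums give
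$$R(T)=O_d(C_z\Lambda\varepsilon^{-z-1}+T\varepsilon)=O_d(T\varepsilon_0).\qquad∎$$

*Proof of Theorem 1.* Take $K=\lceil(6d+11)/\eta\rceil$ and $\delta=1/T$. Replace $\varepsilon$ by $\min\{\varepsilon,T^{-\eta/(2d+6)}\}$, and round it up to the form $2^{-cM}$. This increases $\Phi(\varepsilon)$ by a factor of at most $T^{\eta/2}$, and $T\varepsilon$ by a factor of at most $2^M$. It preserves $\varepsilon\ge T^{-1/(z+2)}$, so $T\varepsilon^2\ge\varepsilon^{-z}$ and $\lambda^{6d+11}\le T^{\eta/2}$.

By Lemma 5, we can choose a power of two $\omega=O(T\varepsilon^2)$, with $\omega\ge T\varepsilon^2$, that bounds $w_s(\mathrm{root})$ for all valid thresholds.

If $\omega\le B$, use the plain version. Its expected regret is $\widetilde O(\varepsilon^{-z-1}+T\varepsilon)=\widetilde O(T\varepsilon)$. It has $\widetilde O(\varepsilon^{-d-1})\le\widetilde O(B)\Phi(\varepsilon)\le T^{\eta/2}\Phi(\varepsilon)$ states.

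If $\omega>B$, use the scheduled version. Lemma 3 gives at most $T^{\eta/2}\Phi(\varepsilon)$ states. By Lemma 6(b), each of the at most $L$ decisive searches fails with probability at most $1/T$. Such failures, and disagreement with the ideal run, contribute at most $L+1$ to the expected regret. Lemmas 5 and 7 bound the rest by
$$\sum_{s\le L}\widetilde O(\omega2^s)+O(T\varepsilon)=\widetilde O(T\varepsilon).\qquad∎$$

## 4 Space Lower Bound

### 4.1 Hard Cases

We use one Bernoulli family for each term of Theorem 3. All means are 1-Lipschitz and lie in $[1/4,3/4]$.

**Family I: one peak.** Let $\varepsilon=S^{-1/d}/4$. Let $\xi$ range over a $2\varepsilon$-spaced grid of at least $(2\varepsilon)^{-d}\ge2S$ points, and set
$$\mu_\xi(x)=\max\{\tfrac14,\ \tfrac12-\|x-\xi\|\}.$$

**Family II: two peaks.** Let $\varepsilon=2^{-6}(ST)^{-1/(d+3)}$. Let $\xi$ range over a $4\varepsilon$-spaced grid of at least $(8\varepsilon)^{-d}$ points in $[1/2,1]^d$, and set
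$$\begin{aligned}\mu_\xi(x)&=\max\big\{\tfrac14,\ \tfrac12-\|x\|,\ \min\{\tfrac12-\varepsilon,\ \tfrac12+\varepsilon-\|x-\xi\|\}\big\},\\ \nu_\xi(x)&=\max\big\{\tfrac14,\ \tfrac12-\|x\|,\ \tfrac12+\varepsilon-\|x-\xi\|\big\}.\end{aligned}$$

In both families, $X_r$ is covered by two balls of radius $4r$ for every $r$. Hence $N_r\le2\cdot257^d$.

**Family III: a plateau.** Let $\varepsilon=2^{-d-3}T^{-1/(z+2)}$, $m=\max\{2,\lfloor\varepsilon^{-z/d}/2\rfloor\}$ and $\Pi=[0,2m\varepsilon]^d$. Let $\xi$ range over the centers of the $m^d$ subcubes of $\Pi$ of side $2\varepsilon$. Set
$$\mu_0(x)=\max\{\tfrac14,\ \tfrac12-\mathrm{dist}(x,\Pi)\},\qquad\mu_\xi(x)=\max\{\mu_0(x),\ \tfrac12+\varepsilon-\|x-\xi\|\}.$$

For $\mu_\xi$ and $16r<\varepsilon$, the set $X_{16r}$ is a ball of radius $16r$. For $16r\ge\varepsilon$, it lies in a cube of side $2m\varepsilon+64r$, and $m\varepsilon\le32r^{1-z/d}$. In both cases $N_r\le257^dr^{-z}$.

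### 4.2 Proof of Theorem 3

Fix a policy. Let $q_{t,v}$ be its arm distribution in state $v$ at time $t$. For a set $E$ of arms, put $n(E)=\sum_{t,v}q_{t,v}(E)$. This measure has total mass $ST$ and does not depend on the instance.

**Lemma 8.** *Let $\mu,\nu$ be Bernoulli instances with means in $[1/4,3/4]$. Suppose they agree outside $E$ and $|\mu-\nu|\le\gamma$. If $\gamma^3n(E)\le2^{-13}$, then for each $t$ the two laws of $x_t$ are within total variation distance $1/4$.*

*Proof.* Call $(t,v)$ *heavy* if $P_\mu(Z_t=v)\ge24\gamma$, and *light* otherwise. Let $Q$ be the process that draws rewards from $\nu$ at heavy pairs and from $\mu$ at light pairs. Put $\phi(y)=y+y(1-y)/2$. We claim that
$$Q(f)\le\phi(P_\mu(f))\tag{5}$$
for every $[0,1]$-valued function $f$ of the current state, where $P(f)$ denotes expectation.

This holds initially. Pass from time $t$ to time $t+1$ by moving the mass of one state at a time, on the disjoint union of the two state sets. At a light state both processes use the same kernel, which preserves (5).

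Consider a heavy state $v$ with $P_\mu$-mass $w$. By (5), its $Q$-mass is at most $3w/2$. Let $\beta$ and $\beta'$ be the expectations of $f$ after one step from $v$ under $\mu$ and $\nu$. The likelihood ratio of a reward lies in $[1-4\gamma,1+4\gamma]$. Applying this to $f$ and $1-f$ gives
$$|\beta'-\beta|\le4\gamma\min\{\beta,1-\beta\}\le8\gamma\beta(1-\beta).$$

Let $f_0,f_1$ be $f$ with its value at $v$ changed to $0,1$, and let $y=P_\mu(f_0)$ before the move. After the move, $P_\mu(f)=y+\beta w$. By (5) for $f_0$ and $f_1$, the new value of $Q(f)$ is at most
$$(1-\beta)\phi(y)+\beta\phi(y+w)+12\gamma w\beta(1-\beta)=\phi(y+\beta w)-\beta(1-\beta)w\Big(\frac w2-12\gamma\Big).$$
Since $w\ge24\gamma$, this proves (5).

By (5), the laws of $Z_t$ under $P_\mu$ and $Q$ are within $1/8$, and each light pair has $Q$-mass at most $36\gamma$. The processes $Q$ and $P_\nu$ differ only when a light pair plays in $E$. The Bernoulli divergence there is at most $16\gamma^2/3$, so the chain rule gives
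$$\mathrm{KL}(Q\,\|\,P_\nu)\le192\,\gamma^3n(E).$$
By Pinsker's inequality, $Q$ and $P_\nu$ are within $1/8$. Finally, $x_t$ is drawn from $Z_t$ by the same kernel in every process. ∎

*Proof of Theorem 3.* We show that each family forces regret $\Omega(T\varepsilon)$ for its value of $\varepsilon$.

*Family I.* We extend the counting argument of Zhu & Huang to all locations in $[0,1]^d$. The open balls $E_\xi$ of radius $\varepsilon$ around the grid points are disjoint. Thus
$$\sum_\xi P_{\mu_\xi}(x_t\in E_\xi)\le\sum_v\sum_\xi q_{t,v}(E_\xi)\le S.$$
For uniform $\xi$, each round has gap at least $\varepsilon$ with probability at least $1/2$.

*Family II.* The instances $\mu_\xi$ and $\nu_\xi$ differ by at most $\gamma=2\varepsilon$, and only on the open ball $E_\xi$ of radius $2\varepsilon$. These balls are disjoint, so some $\xi$ satisfies
$$\gamma^3n(E_\xi)\le8\varepsilon^3\cdot ST(8\varepsilon)^d\le2^{-13}.$$
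Arms with $\|x\|\ge1/4$ have gap at least $\varepsilon$ under $\mu_\xi$. All other arms have gap at least $\varepsilon$ under $\nu_\xi$. By Lemma 8, the two expected regrets sum to at least $3T\varepsilon/4$.

*Family III.* This is the usual change-of-measure argument. Let $E_\xi$ be the open ball of radius $\varepsilon$ around $\xi$. The average of $\mathrm{KL}(P_{\mu_0}\|P_{\mu_\xi})$ over $\xi$ is at most
$$\frac{16}3\cdot\frac{\varepsilon^2T}{m^d}\le\frac{16}{3}\,4^d\varepsilon^{z+2}T\le\frac1{12}.$$
By the inequalities of Pinsker and Jensen, the average of $P_{\mu_\xi}(x_t\in E_\xi)$ is at most $m^{-d}+1/4\le3/4$. The average regret is therefore at least $T\varepsilon/4$. ∎

## 5 Conclusions

Near-optimal regret for Lipschitz bandits has space threshold $\frac{d+\max\{0,1-z\}}{z+2}\log T$, and the regret exponent is now determined for every smaller multiple of $\log T$. For $z=0$, Theorems 2 and 3 agree to within $O(\log\log T)$ bits.

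The scheduled algorithm is an asymptotic construction. Its power of $\log T$ grows quickly as $\eta$ decreases, and we have not evaluated it experimentally. It remains open whether the factor $T^\eta$ in Theorem 1 can be made polylogarithmic, and what the exact constant is when the clock is charged as well.
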